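# Explicit and Stable Completion Formulas for Euclidean Distance Matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Euclidean Distance Matrix, Completion Problems, Semidefinite Programming, Continuous Selection, Polynomial Approximation.

## Abstract

The specified entries of a partial Euclidean distance matrix, EDM, form a graph $G$, which we take to be connected. We ask for which $G$ a single formula completes all completable data, and how close a formula can come for the other graphs.

A linear formula exists if and only if every block of $G$ is a clique. A continuous one exists if and only if every block is a clique or a cycle, and these are exactly the graphs for which the minimum norm completion is continuous. The best Hölder exponent on bounded sets is then $1$ or $1/2$. A rational formula, valid for generic data, exists if and only if $G$ is chordal.

For each fixed graph without a linear formula, consider polynomial maps of degree $d$ that send all completable data in the unit cube to EDMs. Their least possible error on the specified entries is of exact order $d^{-2}$. This order is attained by blending pseudoinverse formulas of Al-Homidan and Wolkowicz.

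## 1 Introduction

A matrix $D$ of order $n$ is an EDM if $D_{ij}=\|p_i-p_j\|^2$ for some points $p_1,\dots,p_n$ of a Euclidean space. These matrices form a closed convex cone $\mathcal E_n$. Throughout, $G=(V,E)$ is a connected graph on $n\ge2$ vertices, and

$$\mathcal I(D):=(D_{ij})_{ij\in E},\qquad \mathcal E(G):=\mathcal I(\mathcal E_n).$$

Thus $\mathcal E(G)$ is the cone of completable data. A *completion* of $b$ is an EDM $D$ with $\mathcal I(D)=b$. Al-Homidan and Wolkowicz [1] parametrize $\mathcal E_n$ by semidefinite matrices and select a completion by solving

$$\text{(EDMC)}\qquad \min\ \|X\|_F\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0 .$$

If $\mathcal A^\dagger(b)\succeq0$, then this matrix is the solution, and the completion is a linear function of $b$. This happened in most of their random tests.

In this paper we ask when a formula can succeed every time. A *completion rule* is a map $F:\mathcal E(G)\to\mathcal E_n$ with $\mathcal I(F(b))=b$. No optimality property is required of it. We obtain the following classification, in which Hölder conditions are understood on bounded sets.

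| Kind of formula | Exists if and only if | Theorem |
|---|---|---|
| continuous, or Hölder with exponent $1/2$ | every block is a clique or a cycle | 3.2 |
| linear, or Hölder with an exponent above $1/2$ | every block is a clique | 4.1 |
| rational, for generic data | $G$ is chordal | 5.1 |

In particular, completion is well posed on every cycle, but ill posed on two triangles that share an edge, although the latter graph is chordal.

We then measure how much is gained by raising the degree of the linear formula. Let

$$\Omega:=\{b\in\mathcal E(G): b_{ij}\le1\ \ \forall ij\in E\},\qquad \delta_d(G):=\inf_F\ \max_{b\in\Omega}\|\mathcal I(F(b))-b\|_\infty, \tag{1.1}$$

where $F$ ranges over polynomial maps of degree at most $d$ with $F(\Omega)\subset\mathcal E_n$. Theorem 6.1 shows that there are only two behaviours. Either a linear rule exists, or

$$10^{-8}(nd)^{-2}\le\delta_d(G)\le c_G\,d^{-2}\qquad\forall d\ge1 .$$

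The role of chordal graphs in completion goes back to [9, 4], and the geometry of $\mathcal E(G)$ is studied in [8]. The closest earlier results that we know each concern one particular rule. Filling in zeros preserves positive definiteness only for disjoint unions of cliques [10]. Rationality of the maximum determinant completion is tied to chordality in [14], and a closed formula for EDMs on chordal graphs is given in [2]. Continuity of the maximum entropy solution is related to openness of the constraint map in [15]. Our negative results apply to all rules at once.

Polynomial maps into a feasible set are known in optimization as polynomial decision rules, e.g. [5]. We know of no earlier rate for them in completion problems. Our main outside tools are a graph decomposition from [11] and estimates for polynomials on convex bodies from [6].

### 1.1 Outline

Section 2 splits the problem into blocks and constructs the data used in the lower bounds. Sections 3, 4 and 5 treat continuous, linear and rational formulas. Section 6 determines the order of $\delta_d(G)$, using a partition of unity built in Appendix A. Section 7 contains the consequences for semidefinite completion and some open questions.

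### 1.2 Notation

Put $N=n-1$. The vector of ones is $e$, the unit vectors are $e_i$, and $\circ$ is the Hadamard product. Let $W$ be an $n\times N$ matrix with affinely independent rows $w_1,\dots,w_n$, and define

$$\mathcal K_W(X)_{ij}:=(w_i-w_j)^TX(w_i-w_j),\qquad \mathcal A_W:=\mathcal I\mathcal K_W .$$

Then $\mathcal K_W$ is a linear bijection from the symmetric matrices of order $N$ to the symmetric matrices of order $n$ with zero diagonal. It maps the semidefinite cone onto $\mathcal E_n$, see [1, Section 2]. We therefore also call $X\succeq0$ a completion of $\mathcal A_W(X)$. The operator $\mathcal L$ of [1] corresponds to $w_1=0$, $w_i=e_{i-1}$. We write $\mathcal A$ when $W$ is fixed.

The map $\mathcal A$ is onto, and $\mathcal A^\dagger(b)$ is the solution of $\mathcal A(X)=b$ of least Frobenius norm. The interior of $\mathcal E(G)$ consists of the data with a completion $X\succ0$. It contains $e$, the data of a regular simplex.

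Since $G$ is connected, the completions of a bounded set of data are bounded. Hence $\mathcal E(G)$ is closed, and completions of convergent data have a subsequence converging to a completion of the limit.

A *block* is a maximal connected subgraph without a cut vertex; a single edge counts as a clique. We call $G$ a *block graph* if all its blocks are cliques. The *diamond* is $K_4$ with one edge removed.

## 2 Geometry of the Completable Cone

### 2.1 Blocks

For a spanning tree $T$, choose $W_T$ so that the differences $w_i-w_j$ along the edges of $T$ are the unit vectors. Then $X$ is the Gram matrix of the tree edges, and we partition it as $(X_{BB'})$ according to the blocks of $G$.

**Lemma 2.1** *Let $W=W_T$. A matrix $X\succeq0$ completes $b$ if and only if each $X_{BB}$ completes the restriction of $b$ to $B$. Hence $\mathcal E(G)=\prod_B\mathcal E(B)$, and the block diagonal sum of rules for the blocks is a rule for $G$.*

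**Proof.** The tree path between two vertices of a block stays in that block. So, for an edge $ij$ of $B$, the vector $w_i-w_j$ is supported on the tree edges of $B$. ■

### 2.2 Contractions and Test Data

The graph $G$ *contracts to* $H$ if $V$ can be partitioned into connected classes $V_i$, indexed by the vertices of $H$, such that two classes are joined by an edge exactly when their indices are adjacent in $H$.

**Theorem 2.2** ([11, Lemma 5]) *A connected graph does not contract to the diamond if and only if each of its blocks is a clique or a cycle.*

A graph with a block that is a cycle of length at least four contracts to $C_4$. Therefore every $G$ that is not a block graph contracts to the diamond or to $C_4$.

Fix such a contraction and representatives $r_i\in V_i$, $i=1,\dots,4$. We label $C_4$ cyclically, and we label the diamond so that its missing edge is $13$. Let $b(x_1,\dots,x_4)\in\mathcal E(G)$ be the data obtained by placing all of $V_i$ at the point $x_i$ of the real line. For $|t|\le\frac12$ define

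$$\begin{array}{lll}
C_4:& b^+(t)=b(0,\tfrac12,\tfrac12-t,0),& b^-(t)=b(0,\tfrac12,\tfrac12,t);\\[2pt]
\text{diamond}:& b^+(t)=b(\tfrac12,0,\tfrac12,t),& b^-(t)=b(\tfrac12,0,-\tfrac12,t).
\end{array}$$

These curves lie in $\Omega$, are quadratic in $t$, and satisfy $b^+(0)=b^-(0)$. In the case of $C_4$,

$$\|b^+(t)-b^-(t)\|_\infty=t^2. \tag{2.1}$$

The next lemma shows that their completions are nevertheless forced apart, even if errors are allowed.

**Lemma 2.3** *Let $D^\pm$ be EDMs with $\|\mathcal I(D^\pm)-b^\pm(t)\|_\infty\le\delta$, and suppose that $\kappa:=n\sqrt\delta\le2^{-10}$. Put $\Delta:=D^-_{r_1r_3}-D^+_{r_1r_3}$.*

1. *In the case of $C_4$, $|\Delta-(t-t^2)|\le8\kappa$.*
2. *In the case of the diamond, $|\Delta|\le2$. If $0<t\le\frac14$ and $t\ge256\kappa$, then $\Delta\ge0.4$.*

**Proof.** Realize $D^+$ or $D^-$, and let $q_i$ be the position of $r_i$. Each edge length differs from its prescribed value by at most $\sqrt\delta$. For adjacent classes, join $r_i$ to $r_j$ by a path that changes class once. This gives

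$$\big|\,\|q_i-q_j\|-|x_i-x_j|\,\big|\le\kappa. \tag{2.2}$$

(1.) By the triangle inequality through $q_4$, $\sqrt{D^+_{r_1r_3}}$ is within $2\kappa$ of $\frac12-t$. Through $q_2$, $\sqrt{D^-_{r_1r_3}}$ is within $2\kappa$ of $\frac12$. The errors in the squares are at most $5\kappa$ and $3\kappa$.

(2.) The first claim follows from $\|q_1-q_3\|\le1+2\kappa$. For the second, let $i\in\{1,3\}$, write $x_i=\sigma/2$ with $\sigma=\pm1$, and put $s=2\sigma t$. We use the identity

$$\|s(q_i-q_2)-(q_4-q_2)\|^2=(1-s)\|q_2-q_4\|^2+s\|q_i-q_4\|^2-s(1-s)\|q_i-q_2\|^2 .$$

Both sides vanish when the $q$'s are replaced by the $x$'s. By (2.2), that replacement changes the three squared distances on the right by at most $3\kappa t$, $2\kappa$ and $2\kappa$. Since $|s|=2t$ and $|1-s|\le\frac32$, the left side is at most $16\kappa t$. Hence

$$\Big\|\sigma(q_i-q_2)-\frac{q_4-q_2}{2t}\Big\|\le2\sqrt{\kappa/t}\le\frac18 .$$

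It follows that $\|(q_1-q_2)\mp(q_3-q_2)\|\le\frac14$ for $D^\pm$. So $\|q_1-q_3\|\le\frac14$ for $D^+$, while $\|q_1-q_3\|\ge2\|q_1-q_2\|-\frac14\ge0.7$ for $D^-$. ■

## 3 Continuous Completions

### 3.1 Cycles

A realization of the cycle $C_k$, $k\ge3$, is described by edge vectors $v_1,\dots,v_k$ with sum zero. Their Gram matrix and the EDM determine each other linearly. So the completions of $b$ correspond to the compact convex set

$$\Phi(b):=\{Y\succeq0:\ Ye=0,\ \operatorname{diag}(Y)=b\}.$$

Write $b=\ell\circ\ell$ with $\ell\ge0$. Then $\Phi(b)$ is nonempty exactly when $\ell$ satisfies the polygon inequalities, i.e. belongs to

$$\Lambda:=\Big\{\ell\ge0:\ 2\ell_i\le\sum\nolimits_j\ell_j\ \ \forall i\Big\}.$$

**Lemma 3.1** *For $\ell,\ell'\in\Lambda$, the Hausdorff distance between $\Phi(\ell\circ\ell)$ and $\Phi(\ell'\circ\ell')$ in the Frobenius norm is at most*

$$6\max\{\|\ell\|,\|\ell'\|\}\,\|\ell-\ell'\|_1 .$$

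**Proof.** Fix a symmetric $Q$ with $\|Q\|_F=1$, and let $h(b):=\max\{\langle Q,Y\rangle:Y\in\Phi(b)\}$. The Hausdorff distance is the maximum of $|h(b)-h(b')|$ over all such $Q$, so it suffices to bound this difference.

Call $\ell\in\operatorname{int}\Lambda$ *regular* if $\sum_i\pm\ell_i\ne0$ for every choice of signs. For regular $\ell$, Slater's condition provides a dual optimum $y$. Thus $Z:=\operatorname{Diag}(y)-Q$ is positive semidefinite on $e^\perp$, and

$$h(b)=y^Tb,\qquad h(b')\le y^Tb'\quad\forall b'\in\mathcal E(C_k). \tag{3.1}$$

We claim that

$$|y_i|\,\ell_i\le3\|\ell\|\qquad\forall i. \tag{3.2}$$

Let $Y=UU^T$ be optimal, where $U$ has rows $v_i^T$. By regularity, $\operatorname{rank}U\ge2$. The columns of $U$ lie in $e^\perp$, and complementary slackness gives $ZU=e\lambda^T$ for some vector $\lambda$. Each row of $QU$ has norm at most $\|U\|_F=\|\ell\|$, so

$$\|y_iv_i-\lambda\|\le\|\ell\|\qquad\forall i. \tag{3.3}$$

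Testing $Z$ on $e_i-e_j$ gives $y_i+y_j\ge-2$. Hence at most one index has $y_i<-1$.

On the other hand, at least two indices have $y_i\le1$. For suppose that $y_i>1$ for all $i\ne j$. The range of $U$ contains a nonzero $x$ with $x_j=0$, and then $0=x^TZx>\|x\|^2-x^TQx\ge0$, a contradiction.

Therefore some index has $|y_j|\le1$. With this index, (3.3) gives $\|\lambda\|\le2\|\ell\|$, and (3.2) follows from (3.3).

Now join two regular points by a segment $\ell(s)$, $0\le s\le1$. All but finitely many of its points are regular. Since $h$ is concave, $g(s):=h(\ell(s)\circ\ell(s))$ is Lipschitz. At a regular point where $g$ is differentiable, (3.1) and (3.2) give

$$|g'(s)|=\Big|\sum\nolimits_i2y_i\ell_i(s)\dot\ell_i\Big|\le6\|\ell(s)\|\,\|\dot\ell\|_1 .$$

Integration proves the bound for regular points, and continuity of $h$ extends it to $\operatorname{int}\Lambda$.

Finally, $h(b+se)\to h(b)$ as $s\downarrow0$, for every $b\in\mathcal E(C_k)$. Indeed, $h(b+se)\ge h(b)+sh(e)$, and the reverse inequality in the limit follows from compactness. This extends the bound to $\Lambda$. ■

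### 3.2 Characterization

**Theorem 3.2** *For a connected graph $G$, the following are equivalent:*

1. *Every block of $G$ is a clique or a cycle.*
2. *There is a completion rule that is Hölder with exponent $1/2$ on bounded sets.*
3. *There is a continuous completion rule.*
4. *For some (equivalently, every) $W$, the solution of EDMC is a continuous function of $b\in\mathcal E(G)$.*

**Proof.** Items 2 and 4 each imply Item 3.

(3 ⇒ 1.) If Item 1 fails, then $G$ contracts to the diamond by Theorem 2.2. Apply Lemma 2.3 with $\delta=0$. For any rule $F$, the $(r_1,r_3)$ entries of $F(b^+(t))$ and $F(b^-(t))$ differ by at least $0.4$ for $0<t\le\frac14$. Both curves tend to the same point as $t\downarrow0$, so $F$ is not continuous.

(1 ⇒ 2.) On a clique there is nothing to complete. On a cycle, take the Steiner point of $\Phi(b)$. The Steiner point of a compact convex set belongs to the set and is Lipschitz in the Hausdorff distance [12]. Now use Lemma 3.1 and $|\ell_i-\ell_i'|\le|b_i-b_i'|^{1/2}$, and combine the blocks by Lemma 2.1.

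(1 ⇒ 4, for every $W$.) Let $b^\nu\to b$ in $\mathcal E(G)$. We first show that every completion $X$ of $b$ is a limit of completions of the $b^\nu$. This statement does not depend on $W$, so we use $W_T$.

Each block has completions $X^\nu_{BB}\to X_{BB}$: trivially for cliques, and by Lemma 3.1 for cycles. Put

$$S:=\bigoplus\nolimits_BX_{BB}^{1/2},\qquad S_\nu:=\bigoplus\nolimits_B(X_{BB}^\nu)^{1/2},\qquad M:=S^\dagger XS^\dagger+I-SS^\dagger .$$

Then $M\succeq0$ has identity diagonal blocks. Also $SMS=X$, because $X\succeq0$ forces its range to lie in that of $S$. By Lemma 2.1, $S_\nu MS_\nu$ completes $b^\nu$, and it converges to $X$.

Now fix any $W$, and let $X^*(b)$ be the unique solution of EDMC. The above gives $\limsup\|X^*(b^\nu)\|_F\le\|X^*(b)\|_F$. Every cluster point of $X^*(b^\nu)$ completes $b$, and so it equals $X^*(b)$. ■

## 4 Linear Completions

**Theorem 4.1** *For a connected graph $G$, the following are equivalent:*

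1. *$G$ is a block graph.*
2. *For some $W$, $\mathcal A_W^\dagger(b)\succeq0$ for all $b\in\mathcal E(G)$.*
3. *There is a linear completion rule.*
4. *There is a completion rule that is Hölder on bounded sets with an exponent above $1/2$.*

**Proof.** (1 ⇒ 2.) Take $W=W_T$. The equation $\mathcal A(X)=b$ determines every $X_{BB}$ and does not involve the other entries. So $\mathcal A^\dagger(b)=\bigoplus_BX_{BB}$, which is semidefinite for $b\in\mathcal E(G)$.

The implications 2 ⇒ 3 ⇒ 4 are clear.

(4 ⇒ 1.) By Theorem 3.2, every block is a clique or a cycle. If $G$ is not a block graph, it contracts to $C_4$. By (2.1) and Lemma 2.3 with $\delta=0$, data at distance $t^2$ then have completions that differ by $t-t^2$ in one entry. This excludes every exponent above $1/2$. ■

We can now decide when the formula tested in [1] never fails.

**Corollary 4.2** *Let $\mathcal A=\mathcal I\mathcal L$. Then $\mathcal A^\dagger(b)\succeq0$ for all $b\in\mathcal E(G)$ if and only if every block of $G$ is a clique containing vertex $1$.*

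**Proof.** If the condition holds, take for $T$ the star centred at vertex $1$. Then $\mathcal K_{W_T}=\mathcal L$, and the proof of Theorem 4.1 applies.

Conversely, suppose that the formula never fails. Then $G$ is a block graph. If some block misses vertex $1$, there is a cut vertex $v\neq1$, with edges $vi$ and $vj$ in different blocks. Let $a=w_v-w_i$ and $b=\mathcal A(aa^T)$. Since $aa^T$ is in the range of $\mathcal A^*$, we have $\mathcal A^\dagger(b)=aa^T$.

Let $b'$ agree with $b$ on the block of $vi$ and vanish elsewhere. Both $b'$ and $b-b'$ are completable by Lemma 2.1. So $0\preceq\mathcal A^\dagger(b')\preceq aa^T$, which makes $b'$ a multiple of $b$. This is impossible, since $b'_{vi}=b_{vi}>0$, while $b'_{vj}=0$ and $b_{vj}=(a^T(w_v-w_j))^2=1$. ■

## 5 Rational Completions

A *rational formula* for $G$ is a matrix $F$ of real rational functions of $b$, together with a nonzero polynomial $q$ divisible by their denominators, such that $F(b)$ is a completion of $b$ whenever $b\in\operatorname{int}\mathcal E(G)$ and $q(b)\ne0$. No case distinctions are allowed.

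Sufficiency in the next theorem is known, e.g. [2, Theorem 4.7]. For necessity we use a standard obstruction to describing a set by simultaneous polynomial inequalities: the Zariski closure of its boundary crosses its interior [3]. A similar obstruction for sums of squares is due to Delzell [7]. For semidefinite completion cones, this crossing was noted by Laurent, Mascarin and Telen; see the account in [13, Section 3].

**Theorem 5.1** *A connected graph has a rational formula if and only if it is chordal.*

**Proof.** If $G$ is chordal, order its vertices so that the earlier neighbours of each vertex but the first form a nonempty clique $K$. For interior data every clique is a nondegenerate simplex. So the projection of the new vertex on the affine hull of $K$ has barycentric coordinates that are rational in $b$, and its squared height is rational as well. Place the vertex above this projection in a new orthogonal direction. All squared distances remain rational in $b$.

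Conversely, suppose that $G$ has a rational formula $F$ and a chordless cycle $C_k$, $k\ge4$.

*Step 1: the cycle has a rational formula.* Write $b=(c,\theta)$, where $c$ is the data on the cycle. Fix $\theta$ so that $q(\cdot,\theta)$ is not the zero polynomial.

If $c\in\operatorname{int}\mathcal E(C_k)$, then $(c,\theta+Re)\in\operatorname{int}\mathcal E(G)$ for all large $R$. To see this, choose a completion $X_0\succ0$ of $c$, and put $R$ in all remaining free entries. The Gram matrix based at a vertex of the cycle is

$$\begin{pmatrix}X_0&O(1)\\O(1)&\frac R2(I+ee^T)+O(1)\end{pmatrix},$$

which is positive definite for large $R$.

So, for interior $c$ outside a proper algebraic set and for large $R$, the restriction of $F(c,\theta+Re)$ to the vertices of the cycle completes $c$. In particular it stays bounded as $R\to\infty$. Each of its entries is a quotient of polynomials in $R$ whose coefficients are polynomials in $c$. By boundedness, the degree in $R$ of the numerator does not exceed that of the denominator. The limit as $R\to\infty$ is therefore a rational formula for $C_k$.

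*Step 2: the cycle has no rational formula.* Otherwise we obtain a rational symmetric matrix $Y(b)$ that lies in $\Phi(b)$ for generic completable $b$. The equations $Ye=0$ and $\operatorname{diag}(Y)=b$ then hold identically. So $Y(b)\succeq0$ implies that $b$ is completable.

For each principal minor of $Y$ that is not identically zero, multiply its numerator by its denominator and substitute $b=\ell\circ\ell$. This gives nonzero polynomials $\phi_j$ on $\mathbb R^k$. Writing $|\ell|$ for the vector of absolute values, we have, outside a proper algebraic set,

$$|\ell|\in\operatorname{int}\Lambda\ \Longrightarrow\ \phi_j(\ell)>0\ \ \forall j\ \Longrightarrow\ |\ell|\in\Lambda. \tag{5.1}$$

Let $f=\ell_1-\ell_2-\dots-\ell_k$, and factor $\phi_j=f^{\mu_j}\tilde\phi_j$ with $f$ not dividing $\tilde\phi_j$. Choose a positive point of the hyperplane $f=0$ at which no $\tilde\phi_j$ vanishes. Near this point, $\Lambda$ is given by $f\le0$. By (5.1), some $\phi_j$ changes sign there, so its $\mu_j$ is odd.

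This $\phi_j$ is then negative on an open subset of every neighbourhood of every point of the hyperplane. But $\ell=(k-3,-1,1,\dots,1)$ lies on the hyperplane, and $|\ell|\in\operatorname{int}\Lambda$ because $k\ge4$. This contradicts (5.1). ■

**Remark 5.2** *A chordal graph whose blocks are cliques or cycles is a block graph. So a graph that has both a continuous rule and a rational formula already has a linear rule.*

## 6 Polynomial Completions

Recall $\Omega$ and $\delta_d(G)$ from (1.1). By Theorem 4.1, $\delta_d(G)=0$ for block graphs and all $d\ge1$.

**Theorem 6.1** *Let $G$ be connected.*

1. *If $G$ is not a block graph, then $\delta_d(G)\ge10^{-8}(nd)^{-2}$ for all $d\ge1$.*
2. *There is a constant $c'_G$ such that, for each $0<\epsilon\le1$, some polynomial map $X(\cdot)$ of degree at most $c'_G\,\epsilon^{-1/2}$ satisfies*
$$X(b)\succ0,\qquad\mathcal A(X(b))=b+\epsilon e,\qquad\forall b\in\Omega .$$
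*Consequently $\delta_d(G)\le c_G\,d^{-2}$ for some constant $c_G$ and all $d\ge1$.*

Item 2 gives one polynomial formula that exactly completes all data in $\Omega+\epsilon e$. Item 1 shows that its degree has the least possible order in $\epsilon$, unless $G$ is a block graph.

### 6.1 Lower Bound

**Proof of Item 1.** Let $F$ be admissible in (1.1), with error at most $\delta>0$, and put $\kappa=n\sqrt\delta$. We show that $\kappa\ge10^{-4}/d$. We may assume that $\kappa\le2^{-10}$.

Use the test data of Section 2.2, and let

$$\Delta(t):=F(b^-(t))_{r_1r_3}-F(b^+(t))_{r_1r_3}.$$

This is a polynomial of degree at most $2d$ with $\Delta(0)=0$. For a polynomial $g$ of degree at most $2d$, Bernstein's inequality on $[-\frac12,\frac12]$ reads

$$|g'(t)|\le\frac{2d\,\max|g|}{\sqrt{1/4-t^2}} .$$

In the case of $C_4$, (2.1) and the chain rule give $\Delta'(0)=0$. So $g=\Delta-(t-t^2)$ has $g'(0)=-1$, while $\max|g|\le8\kappa$ by Lemma 2.3. Hence $1\le32d\kappa$.

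In the case of the diamond, $\max|\Delta|\le2$, so $|\Delta'|\le10d$ on $[0,\frac14]$. At $t=256\kappa$, Lemma 2.3 gives $0.4\le\Delta(t)\le2560\,d\kappa$. ■

### 6.2 Local Linear Formulas

Fix $W$. For $v\in\operatorname{int}\mathcal E(G)$, let $X_v\succ0$ be the completion of maximum determinant. Its optimality condition is $X_v^{-1}=\mathcal A^*(\omega_v)$ for some vector $\omega_v$. Therefore

$$\omega_v^T\mathcal A(Z)=\operatorname{trace}X_v^{-1}Z\quad\forall Z,\qquad\omega_v^Tv=N,\qquad\omega_v^Tz\ge0\quad\forall z\in\mathcal E(G). \tag{6.1}$$

We apply the pseudoinverse formula of [1] in the coordinates in which $X_v$ becomes the identity:

$$\mathcal F_v(u):=X_v^{1/2}\,\mathcal A^\dagger_{WX_v^{1/2}}(u)\,X_v^{1/2}.$$

This is the solution $X$ of $\mathcal A(X)=u$ that minimizes $\|X_v^{-1/2}XX_v^{-1/2}\|_F$, and it is linear in $u$. The next lemma bounds how far it can be from semidefinite, including when $u$ is far from $v$.

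**Lemma 6.2** *Let $u,v\in\operatorname{int}\mathcal E(G)$ and $\tau\ge1$. Suppose that $\tau u-v$ and $\tau v-u$ lie in $\mathcal E(G)$. Then*

$$\mathcal F_v(u)\succeq\Big(\frac1N-2N^2\tau(\tau-1)\Big)X_u .$$

**Proof.** By (6.1), $\operatorname{trace}X_v^{-1}H=0$ whenever $\mathcal A(H)=0$. Hence $\mathcal F_v(v)=X_v$.

If $Z\succeq0$ completes $z$, then minimality gives

$$\|X_v^{-1/2}\mathcal F_v(z)X_v^{-1/2}\|_F\le\|X_v^{-1/2}ZX_v^{-1/2}\|_F\le\operatorname{trace}X_v^{-1}Z=\omega_v^Tz .$$

So $\mathcal F_v(z)\preceq(\omega_v^Tz)X_v$. Take $z=\tau v-u$. Since $\omega_v^T(\tau u-v)\ge0$, we have $\omega_v^Tu\ge N/\tau$, and thus $\omega_v^Tz\le N(\tau-1/\tau)\le2N(\tau-1)$. Therefore

$$\mathcal F_v(u)=\tau X_v-\mathcal F_v(z)\succeq\tau X_v-2N(\tau-1)X_v .$$

Finally, $\operatorname{trace}X_v^{-1}X_u=\omega_v^Tu\le\tau N$ gives $X_u\preceq\tau NX_v$. By symmetry, $X_v\preceq\tau NX_u$. Use the first inequality on the positive term and the second on the negative term. ■

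### 6.3 Upper Bound

The set $\Omega$ is a convex body. Its *Dubiner metric*, in the form used in [6], is

$$\rho(x,y):=\max_{\|\xi\|=1}\Big|\sqrt{\xi^Tx-a_\xi}-\sqrt{\xi^Ty-a_\xi}\Big|,\qquad a_\xi:=\min_{z\in\Omega}\xi^Tz .$$

The following lemma is proved in Appendix A.

**Lemma 6.3** *There is a constant $c_0\ge1$, depending only on $\Omega$, with the following property. For each power of two $k$, there are finitely many points $y_j\in\Omega$ and polynomials $\psi_j$ of degree at most $c_0k$ such that, on $\Omega$,*

$$\psi_j\ge0,\qquad\sum\nolimits_j\psi_j=1,\qquad\sum\nolimits_j\psi_j(x)\big(1+k\rho(x,y_j)\big)^4\le c_0 .$$

**Proof of Item 2 of Theorem 6.1.** Choose $0<r\le1$ so that the ball of radius $r$ about $e$ lies in $\mathcal E(G)$. Put $A=64N^3c_0$, and let $k$ be the least power of two with $k\sqrt{r\epsilon}\ge A$. Define

$$X(b):=\sum\nolimits_j\psi_j(b)\,\mathcal F_{y_j+\epsilon e}(b+\epsilon e). \tag{6.2}$$

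This polynomial has degree at most $c_0k+1\le c'_G\,\epsilon^{-1/2}$, and $\mathcal A(X(b))=b+\epsilon e$. It remains to prove that it is positive definite on $\Omega$.

Fix $b\in\Omega$, and put

$$u=b+\epsilon e,\qquad v_j=y_j+\epsilon e,\qquad t_j=\rho(b,y_j)/\sqrt{r\epsilon},\qquad\tau_j=(1+t_j)^2 .$$

Let $\xi$ be a unit vector in the dual cone of $\mathcal E(G)$. Then $a_\xi=0$, since $0\in\Omega$, and $\xi^Te\ge r$. Adding a common nonnegative number to two radicands does not increase the difference of their square roots. Hence

$$\Big|\sqrt{\xi^Tu}-\sqrt{\xi^Tv_j}\Big|\le\rho(b,y_j)\le t_j\min\Big\{\sqrt{\xi^Tu},\sqrt{\xi^Tv_j}\Big\}.$$

So $\xi^T(\tau_ju-v_j)\ge0$ and $\xi^T(\tau_jv_j-u)\ge0$. As $\mathcal E(G)$ is closed, Lemma 6.2 applies to $u,v_j,\tau_j$.

Since $t_j\le k\rho(b,y_j)/A$ and $A\ge1$,

$$\tau_j(\tau_j-1)\le2t_j(1+t_j)^3\le8(t_j+t_j^4)\le\frac{16}A\big(1+k\rho(b,y_j)\big)^4 .$$

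Summing with the weights $\psi_j(b)$ and using Lemma 6.3, we get

$$X(b)\succeq\Big(\frac1N-\frac{32N^2c_0}A\Big)X_u=\frac1{2N}X_u\succ0 .$$

For $d\ge c'_G$, take $\epsilon=(c'_G/d)^2$ and $F=\mathcal K_W(X(\cdot))$ in (1.1). For smaller $d$, the choice $F=0$ gives $\delta_d(G)\le1$. So $c_G=(c'_G)^2$ suffices. ■

## 7 Conclusion

We have determined the connected graphs with linear, continuous and rational EDM completion formulas, and the order of the error of polynomial formulas on each fixed graph.

The results carry over to positive semidefinite completion with a fully specified diagonal and off-diagonal pattern $H$. Through $\mathcal L$, that problem is linearly equivalent to EDM completion on the graph $G$ obtained by joining a new vertex to all of $H$. The blocks of $G$ correspond to the components of $H$, and such a block is a cycle only if it is a triangle. So a continuous rule exists if and only if a linear one does, namely when $H$ is a disjoint union of cliques. For every other $H$ the polynomial error is of order $d^{-2}$. A rational formula exists exactly when $H$ is chordal.

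Two questions remain open here. Our proof does not give a constant $c_G$ that is polynomial in $n$, and we do not know whether one exists. We also have not determined how fast the error of rational formulas of degree $d$ can decrease on graphs that are not chordal.

## A Polynomial Partitions of Unity

We use Theorems 2.1–2.3 of [6]. They are stated there for a normalized convex body. By John's theorem and the affine equivalence of the metrics [6, (3.4)], they hold for any convex body $\Omega$, with constants $c_1\ge1$ and $c_2>0$ depending on $\Omega$:

1. A polynomial $q$ of degree at most $k$ satisfies $|q(x)-q(y)|\le c_1k\rho(x,y)\max_\Omega|q|$ for $x,y\in\Omega$.
2. For $y\in\Omega$ and $k\ge1$, there is a polynomial $q_{k,y}$ of degree at most $k$ with $q_{k,y}(y)=1$ and
$$0\le q_{k,y}(x)\le c_1\exp\big(-c_2\sqrt{k\rho(x,y)}\big)\qquad\forall x\in\Omega .$$
3. Doubling the radius of a $\rho$-ball in $\Omega$ multiplies its Lebesgue measure by at most $c_1$.

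**Proof of Lemma 6.3.** We first work at a single scale $k$. Put $\gamma=1/(2c_1^2)$. By Items 1 and 2, $q_{k,y}(x)\ge\frac12$ when $\rho(x,y)\le\gamma/k$. Let $\Gamma_k$ be a maximal $\gamma/k$-separated subset of $\Omega$.

The balls of radius $\gamma/(3k)$ about the points of $\Gamma_k$ are disjoint. So, by Item 3, the number of these points within distance $s/k$ of any $x$ is at most a fixed polynomial in $s$. Together with Item 2 and maximality, this gives a constant $M\ge1$, independent of $k$ and $x$, with

$$\frac12\le\sum_{y\in\Gamma_k}q_{k,y}(x)\le\sum_{y\in\Gamma_k}q_{k,y}(x)\big(1+k\rho(x,y)\big)^4\le M .$$

Choose an integer $L$ with $(1-\frac1{2M})^L\le\frac1{32}$, and define

$$S_k:=\frac1M\sum_{y\in\Gamma_k}q_{k,y},\qquad R_k:=(1-S_k)^L,\qquad\phi_{k,y}:=\frac{q_{k,y}}M\sum_{i=0}^{L-1}(1-S_k)^i .$$

These polynomials have degree at most $Lk$. On $\Omega$ they are nonnegative and satisfy

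$$\sum_y\phi_{k,y}=1-R_k,\qquad R_k\le\frac1{32},\qquad\sum_y\phi_{k,y}(x)\big(1+k\rho(x,y)\big)^4\le L. \tag{A.1}$$

We now pass the remainder $R_k$ to coarser scales. Let $k=2^J$ and $k_i=k/2^i$. Put $\Pi_0=1$ and $\Pi_{i+1}=\Pi_iR_{k_i}$ for $0\le i\le J$. As the $\psi_j$ we take the polynomials $\Pi_i\phi_{k_i,y}$, attached to the points $y\in\Gamma_{k_i}$, together with $\Pi_{J+1}$, attached to any point of $\Omega$.

They are nonnegative on $\Omega$ and have degree at most $2Lk$. By (A.1), those of level $i$ add up to $\Pi_i-\Pi_{i+1}$, so their total is $1$. Finally, $\Pi_i\le32^{-i}$ and $(1+k\rho)^4\le16^i(1+k_i\rho)^4$. Therefore

$$\sum_j\psi_j(x)\big(1+k\rho(x,y_j)\big)^4\le L\sum_{i=0}^J2^{-i}+(1+\operatorname{diam}_\rho\Omega)^4 .$$

We can take $c_0=2L+(1+\operatorname{diam}_\rho\Omega)^4$. ■
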